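# Almost sure convergence and exceptional times of negative power estimators for linear multifractional stable processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dang estimated the multifractional function $H$ and the stability index $\alpha$ of a linear multifractional stable process by averaging a negative power $\beta$ of its discrete variations over a window of radius $n^{-\gamma}$. These estimators converge in probability. We study them along a single sample path. At a fixed time they are strongly consistent if and only if $|\beta|<(1-\gamma)/(2-\gamma)$. Below this threshold, we compute the Hausdorff dimension of the set of times where the estimator of $H$ fails. At and above it, for multifractional Brownian motion, the estimator fails at every time simultaneously. We also show that trimming gives uniformly and strongly consistent estimators for every $0<\alpha\le2$.

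**Contents.** 1 Introduction · 2 Settings and main results · 3 Proofs · References

## 1 Introduction

A multifractional process models a signal whose roughness changes with time. In multifractional Brownian motion [7, 19], the Hurst index of fractional Brownian motion becomes a function $H(t)$. Linear multifractional stable motion [12, 22] is its heavy-tailed counterpart. One usually observes a single path and estimates $H$ at all times from it, so the pathwise behaviour of an estimator matters.

In the Gaussian case, strongly consistent estimators of $H$ are given in [6] and [4]. For the non-anticipative linear multifractional stable motion, A. Ayache and J. Hamonier obtained strong consistency [1] and uniform strong consistency with rates [2]. They assume $1<\alpha<2$ and $H>1/\alpha$, so that the paths are continuous. Negative power variations, introduced by T.T.N. Dang and J. Istas [10], need neither assumption. S. Mazur, D. Otryakhin and M. Podolskij [16] proved weak limit theorems for them when $H$ is constant. Dang [9] localized them to windows of radius $n^{-\gamma}$ and obtained estimators of $H(t_0)$ and $\alpha$ for every $-1/2<\beta<0$. For observations on the grids $k/n$, the consistency results of [9, 10, 16] hold in probability.

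The aim of this work is to answer the following question: *on a given path, at which times does Dang's estimator converge to $H(t)$?* There are two obstructions.

- One variation may be so close to zero that its negative power dominates the window. This produces an exceptional set of dimension $\gamma^{-1}(2-(1-\gamma)/|\beta|)$, as long as this number lies in $(0,1)$. When it reaches $1$, strong consistency is lost. Whatever $\gamma$ is, this happens on part of the range $-1/2<\beta<0$.
- When $\alpha<2$, one jump of the driving noise may inflate the variations of a whole window. This produces a second exceptional set, whose dimension depends on $\alpha$, $H$, $\gamma$ and the filter, but not on $\beta$.

Several classical ideas are involved. For an array of independent variables, the fixed-time threshold is the moment condition of Hsu–Robbins and Baum–Katz [14, 5]; see [23] for Hermite variations of fractional Brownian motion. Failure at all times is an analogue of Dvoretzky's random covering problem [11, 21]. Times well approximated by large jumps govern the multifractal analysis of Lévy processes and of fractional stable motions [15, 3]. Trimming is a standard way to restore a strong law [17].

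The main difficulty is dependence. The relevant events concern values of size about $n^{\gamma-2}$, and at this precision the dependence between distant variations cannot be neglected. In Lemma 3.7 we extract from the noise components with many vanishing moments. They make distant variations conditionally independent up to any polynomial error.

Section 2 contains the setting and the theorems. Section 3 contains the proofs, beginning with auxiliary results in Subsection 3.1.

## 2 Settings and main results

**Definition 2.1.** Let $0<\alpha\le2$, let $U$ be a compact interval, and let $H:U\to(0,1)$ be infinitely differentiable. Put $d(t)=H(t)-1/\alpha$ and
$$X(t)=\int_{\mathbb R}\big(|t-s|^{d(t)}-|s|^{d(t)}\big)M_\alpha(ds),\tag{1}$$
where $M_\alpha$ is a symmetric $\alpha$-stable random measure with $\mathbb E\exp(i\int f\,dM_\alpha)=\exp(-\|f\|_\alpha^\alpha)$. We call $X$ a *multifractional Brownian motion* if $\alpha=2$, and a *linear multifractional stable motion* if $\alpha<2$.

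We assume that $d$ does not vanish on $U$, since (1) gives $X(t)=0$ when $d(t)=0$. We fix a compact interval $T$ of positive length in the interior of $U$.

Let $L\ge1$ and $m=L+1$. Let $a=(a_0,\dots,a_K)$ satisfy $\sum_pp^qa_p=0$ for $0\le q\le L$ and $\sum_pp^ma_p\ne0$. Fix $0<\gamma<1$ and $-1<\beta<0$, and write $b=-\beta$. These ranges contain those of [9]. For $t\in T$, set
$$\triangle_{k,n}X=\sum_{p=0}^Ka_pX\Big(\frac{k+p}n\Big),\qquad \nu_n(t)=\Big\{k\in\mathbb Z:\ \Big|\frac{k+p}n-t\Big|\le n^{-\gamma}\text{ for }0\le p\le K\Big\},$$
and $\upsilon_n(t)=\#\nu_n(t)\sim2n^{1-\gamma}$. The estimator of [9] is defined for even $n$ by
$$\widehat H_n(t)=\frac1\beta\log_2\frac{V_{t,n/2}(\beta)}{V_{t,n}(\beta)},\qquad\text{where}\quad V_{t,n}(\beta)=\frac1{\upsilon_n(t)}\sum_{k\in\nu_n(t)}|\triangle_{k,n}X|^\beta.\tag{2}$$

### 2.1 Estimation of the multifractional function $H$

We begin with a fixed time. Put
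$$b_c=\frac{1-\gamma}{2-\gamma}<\frac12 .$$

**Theorem 2.1.** *Let $0<\alpha\le2$ and $t_0\in T$.*

1. *If $b<b_c$, then $\widehat H_n(t_0)\to H(t_0)$ almost surely.*
2. *If $b\ge b_c$, then almost surely $\limsup_n\widehat H_n(t_0)=+\infty$ and $\liminf_n\widehat H_n(t_0)=-\infty$.*

*Proof.* See Subsection 3.2.

We now consider all times together. Let
$$E=\{t\in T:\ \widehat H_n(t)\text{ does not converge to }H(t)\},\qquad D_1=\frac1\gamma\Big(2-\frac{1-\gamma}b\Big).$$
Thus $D_1<0$ if and only if $b<(1-\gamma)/2$, and $D_1<1$ if and only if $b<b_c$. We write $\dim$ for Hausdorff dimension, with $\dim\emptyset=0$.

#### 2.1.1 Multifractional Brownian motion ($\alpha=2$)

**Theorem 2.2.** *Let $\alpha=2$. The following statements hold almost surely.*

1. *If $b<(1-\gamma)/2$, then $\widehat H_n\to H$ uniformly on $T$.*
2. *If $(1-\gamma)/2\le b<b_c$, then $\dim E=D_1$.*
3. *If $b\ge b_c$, then $E=T$.*

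*Proof.* See Subsection 3.3.

For example, take $\gamma=4/5$. The estimator converges uniformly for $\beta=-1/12$. It fails on a set of dimension $1/2$ for $\beta=-1/8$, and it fails everywhere for $\beta=-1/6$.

#### 2.1.2 Linear multifractional stable motion ($0<\alpha<2$)

The jumps bring in a second exponent:
$$D_2(t)=1-\frac{\alpha(1-\gamma)(L+1-H(t))}{\gamma},\qquad D_2=\max_{t\in T}D_2(t)<1 .$$

**Theorem 2.3.** *Let $0<\alpha<2$ and $D=\max(D_1,D_2)$. The following statements hold almost surely.*

1. *If $D<0$, then $\widehat H_n\to H$ uniformly on $T$.*
2. *If $0\le D<1$, then $\dim E=D$.*
3. *If $b\ge b_c$, then $E=T$ when $D_2<0$, and $\dim(T\setminus E)\le D_2$ when $D_2\ge0$.*

*Proof.* See Subsection 3.3.

**Remark 2.1.** We do not decide whether $E$ is empty when its dimension in part 2 of these theorems is $0$. Nor do we decide whether $E=T$ in Theorem 2.3(3) when $D_2\ge0$.

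### 2.2 Estimation of the stability index $\alpha$

Let $-1<\beta_1<\beta_2<0$ and $b_i=-\beta_i$. Put $e(\beta)=\Gamma(\frac{1+\beta}2)/\big(\sqrt\pi\,\Gamma(1-\frac\beta2)\big)$ and
$$\psi(x,y)=b_1\ln\frac y{e(\beta_2)}-b_2\ln\frac x{e(\beta_1)},\qquad h(x)=b_1\ln\Gamma\Big(1+\frac{b_2}x\Big)-b_2\ln\Gamma\Big(1+\frac{b_1}x\Big).$$
By [10, Lemma 4.11], $h$ is an increasing homeomorphism from $(0,\infty)$ onto $(-\infty,0)$. Let $\varphi=h^{-1}$ on $(-\infty,0)$ and $\varphi=0$ elsewhere. The estimator of [9] is
$$\widehat\alpha_n(t)=\varphi\big(\psi(V_{t,n}(\beta_1),V_{t,n}(\beta_2))\big).\tag{3}$$

**Theorem 2.4.** *Let $0<\alpha\le2$ and $t_0\in T$. If $b_1<b_c$, then $\widehat\alpha_n(t_0)\to\alpha$ almost surely. If $b_1\ge b_c$, then $\liminf_n\widehat\alpha_n(t_0)=0$ almost surely.*

*Proof.* See Subsection 3.4.

### 2.3 Trimmed estimators

Define $V^*_{t,n}(\beta)$ by deleting the $\lceil n^{(1-\gamma)/2}\rceil$ largest terms from the sum in (2). Define $H_n^*$ and $\alpha_n^*$ by (2) and (3), with $V^*$ in place of $V$.

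**Theorem 2.5.** *Let $\beta$ and $\beta_1<\beta_2$ be arbitrary in $(-1,0)$.*

1. *For each $t_0\in T$, almost surely $H^*_n(t_0)\to H(t_0)$ and $\alpha_n^*(t_0)\to\alpha$.*
2. *Almost surely both convergences are uniform on $T$ if $\alpha=2$ or if $D_2<0$. The latter condition reads*
$$L+1>\max_TH+\frac{\gamma}{\alpha(1-\gamma)}.$$
3. *If $\alpha<2$ and $D_2\ge0$, then almost surely $\dim\{t\in T:H_n^*(t)\not\to H(t)\}=D_2$.*

*Proof.* See Subsection 3.5.

Part 2 includes $\alpha\le1$ and, more generally, the case $H<1/\alpha$, in which the paths of the stable motion are unbounded on every interval. Part 3 shows that the condition on $L$ is sharp, except possibly for equality.

## 3 Proofs

Constants $c,C>0$ may change from line to line, and $n$ is always large. We only consider pairs $(k,n)$ with $k/n$ and $(k+K)/n$ in $U$. We write $\bar H=\max_UH$, $B(t,r)=[t-r,t+r]$ and $\upsilon=\upsilon_n(t)$.

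### 3.1 Auxiliary results

Put
$$Y_{k,n}=n^{H(k/n)}\triangle_{k,n}X=\int f_{k,n}\,dM_\alpha,\qquad W_{t,n}=W_{t,n}(\beta)=\frac1\upsilon\sum_{k\in\nu_n(t)}|Y_{k,n}|^\beta,$$
$$y_n(t)=\min_{k\in\nu_n(t)}|Y_{k,n}|,\qquad \zeta_n(t)=\frac{y_n(t)^{-b}}\upsilon .$$
Thus $\zeta_n(t)$ is the largest single contribution to $W_{t,n}$. Since $n^{H(k/n)-H(t)}\to1$ uniformly for $k\in\nu_n(t)$, we have, uniformly in $t$,
$$W_{t,n}=(1+o(1))\,n^{\beta H(t)}V_{t,n}(\beta),\qquad \widehat H_n(t)-H(t)=\frac1b\log_2\frac{W_{t,n}}{W_{t,n/2}}+o(1).\tag{4}$$

Let $M_t=\|\sum_pa_p|p-\cdot|^{d(t)}\|_\alpha$. This is continuous in $t$. It is positive because the function inside the norm is not smooth at the points $p$ with $a_p\ne0$. For a standard symmetric $\alpha$-stable variable $S$, [10, Lemma 4.2] gives
$$M_{t,\beta}:=\mathbb E|M_tS|^\beta=(2M_t)^\beta e(\beta)\,\Gamma(1-\beta/\alpha).\tag{5}$$

We use the conditionally Gaussian representation of symmetric stable laws (see [20]). If $\alpha=2$, let $A$ be twice Lebesgue measure. If $\alpha<2$, let $A$ be the Stieltjes measure of a two-sided $\alpha/2$-stable subordinator, normalized by $\mathbb E\exp(-\frac12\int f^2dA)=\exp(-\|f\|_\alpha^\alpha)$. Our statements concern only countably many variables. We may therefore assume that, given $A$, the measure $M_\alpha$ is a Gaussian white noise with control measure $A$. With $A_1=A([0,1])$,
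$$\int f^2dA\overset{d}{=}\|f\|_\alpha^2A_1,\qquad \mathbb P(A_1>x)\le Cx^{-\alpha/2},\qquad \mathbb P(A_1<x)\le C_rx^r\ \text{ for all }r>0.\tag{6}$$

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-r})$ for every $r$, uniformly in the other indices. Almost surely, polynomially many such events hold simultaneously for all large $n$. For each $n$ there are only $O(n)$ distinct sets $\nu_n(t)$.

Suppose that $q\le\upsilon$, and that variables $Z_k\in[0,1]$ are independent within each residue class modulo $q$. Hoeffding's inequality [13], applied to each class, gives
$$\mathbb P\Big(\Big|\frac1\upsilon\sum_{k\in\nu_n(t)}(Z_k-\mathbb EZ_k)\Big|>x\Big)\le2q\,e^{-x^2\upsilon/q}.\tag{7}$$

Finally, fix a compact interval $I$ containing the $1$-neighbourhood of $U\cup\{0\}$.

**Lemma 3.1.**

*(a) There is $g\in L^\alpha(\mathbb R)$ such that, for $|ns-k|\ge2K$,*
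$$|f_{k,n}(s)|\le Cn^{1/\alpha}|ns-k|^{d(k/n)-m}\mathbf 1_I(s)+n^{\bar H-1}g(s).$$

*(b) Let $T'\subset T\setminus\{0\}$ be compact. There are $K_1,c>0$ such that, for $s\in T'$ and $K_1/n\le|s-k/n|\le c$,*
$$|f_{k,n}(s)|\ge cn^{1/\alpha}|ns-k|^{d(k/n)-m}.$$

*(c) $\|f_{k,n}\|_\alpha-M_{k/n}\to0$ uniformly in $k$.*

*Proof.* Write $G(t,s)=|t-s|^{d(t)}$ and $(d)_i=d(d-1)\cdots(d-i+1)$. For $s\in I$ and $r=|t-s|$, differentiation gives
$$\partial_t^iG(t,s)=r^{d(t)}(t-s)^{-i}\big[(d(t))_i+O(r(1+|\ln r|)^i)\big].$$
Now let $r=|s-k/n|\ge2K/n$ and $d=d(k/n)$. Changing the exponent by $O(1/n)$ changes $r^d$ by a bounded factor. Taylor's formula therefore yields
$$n^{H(k/n)}\Big|\sum_pa_pG\big(\tfrac{k+p}n,s\big)\Big|=n^{1/\alpha}(nr)^{d-m}\Big[\frac{|(d)_m\sum_pa_pp^m|}{m!}+O\Big(r(1+|\ln r|)^m+\frac1{nr}\Big)\Big].$$
The leading coefficient is bounded away from zero, since $d<1/2$ and $d\neq0$ on $U$.

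The rest of the kernel in (1) is $-|s|^{d(t)}$ on $I$, and $G(t,s)-|s|^{d(t)}$ outside $I$. Choose $0<h_-<\min_UH$ and $\bar H<h_+<1$. The $t$-derivative of this rest is bounded by $C|s|^{h_--1/\alpha}$ on $I$ and by $C|s|^{h_+-1-1/\alpha}$ outside $I$. This bound belongs to $L^\alpha$, which proves (a).

For $s\in T'$, the rest contributes $O(n^{H(k/n)-m})$ to $f_{k,n}(s)$. For small $r$ this is negligible compared with $n^{H(k/n)-m}r^{d-m}$, which proves (b).

For (c) we follow [9, Lemma 3.1]. The derivative of the kernel with respect to its exponent is bounded by $C(|t-s|^{h_--1/\alpha}+|s|^{h_--1/\alpha})$ on $I$, and by $C|s|^{h_+-1-1/\alpha}$ outside $I$. Replacing every $d((k+p)/n)$ by $d(k/n)$ thus changes $f_{k,n}$ by $O(n^{\bar H-1})$ in $L^\alpha$. The resulting kernel has norm $M_{k/n}$. ∎

Since $m-\bar H>1$, it follows that for $x>0$ and $q\ge2K$,
$$\mathbb P(|Y_{k,n}|\le x)\le Cx,\qquad \int_{|ns-k|\ge q}|f_{k,n}|^\alpha\,ds\le C\big(q^{-\alpha}+n^{\alpha(\bar H-1)}\big).\tag{8}$$

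The next lemma is a form of local nondeterminism (compare [18]) which still holds after subtracting polynomials.

**Lemma 3.2.** *Fix an integer $R\ge1$. Let $(k,n)\ne(k',n')$ satisfy $n/2\le n'\le2n$ and $|k/n-k'/n'|\le4n^{-\gamma}$. Put $\rho=\max(1,|n-n'|)/n$. There are intervals $I_0,\dots,I_R$ of length at least $c\rho/n$ with the following properties.*

*(i) They lie in $[k/n,(k+K+1)/n]$, and in a single dyadic interval of length $2^{-\lfloor\log_2n\rfloor}$.*

*(ii) For every $|x|\le1$ and every polynomial $P$ of degree less than $R$, the inequality*
$$|f_{k,n}+xf_{k',n'}-P|\ge cn^{1/\alpha}\rho^{d(k/n)}$$
*holds throughout at least one of them.*

*The same holds for $f_{k,n}$ alone, with $x=0$ and $\rho=1$.*

*Proof.* Put $w=\rho/(8n)$ and $\Sigma=\{p:a_p\ne0\}$, so that $\#\Sigma\ge2$. We claim that some point $t^*=(k+p_0)/n$ with $p_0\in\Sigma$ is at distance at least $w$ from all the points $(k'+p)/n'$ with $p\in\Sigma$.

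Otherwise, matching each point of the first family with a nearest point of the second defines a strictly increasing map of $\Sigma$ into itself. This map is the identity. Comparing two values of $p$ gives $|1/n-1/n'|<2w$. If $n'\ne n$, this contradicts $|1/n-1/n'|=\rho/n'\ge4w$. If $n'=n$, the matching forces $k=k'$. The claim follows. For $f_{k,n}$ alone, take any $p_0\in\Sigma$.

Let $F=f_{k,n}+xf_{k',n'}$, $H_0=H(k/n)$, $d=d(k/n)$ and $\ell=\eta w$, where $\eta>0$ is a small constant. Consider $F^{(R)}(s)$ for $s\in[t^*+\ell,t^*+2\ell]$. All the exponents involved differ from $H_0$ or $d$ by $O(n^{-\gamma})$, so replacing them by these values costs a factor $1+o(1)$. There are three kinds of terms.

- The term centred at $t^*$ has modulus at least $cn^{H_0}\ell^{d-R}$.
- The terms centred at the other grid points contribute at most $Cn^{H_0}w^{d-R}$.
- The terms coming from $|s|^{d(t)}$ contribute $O(n^{H_0-1}\ell^{d-R}\ln n)$. Here we use $\sum a_p=0$ and $|s|\ge\ell$, the latter because $t^*=0$ or $|t^*|\ge1/n$.

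For $\eta$ small enough, we obtain $|F^{(R)}|\ge cn^{H_0}\ell^{d-R}$ on this interval.

The interval has a subinterval of length $\ell/2$ lying in one dyadic interval as in (i). In it, place $R+1$ intervals of length $\ell/(4R+2)$, separated by gaps of the same length. Take arbitrary points $s_i\in I_i$. The divided difference of $F-P$ at $s_0,\dots,s_R$ equals $F^{(R)}(\xi)/R!$ for some intermediate $\xi$. Its modulus is at most $C\ell^{-R}\max_i|(F-P)(s_i)|$. Hence
$$\max_i|(F-P)(s_i)|\ge cn^{H_0}\ell^d\ge cn^{1/\alpha}\rho^d.$$
Since the $s_i$ are arbitrary, (ii) follows. ∎

**Lemma 3.3.** *Let $\delta>0$ and $\delta_0=(1-\gamma)/3$. Almost surely, for all large $n$ and all $t\in T$,*
$$\#\{k\in\nu_n(t):|Y_{k,n}|\le x\}\le C\upsilon x+n^\delta\quad\text{for all }x>0,\tag{9}$$
$$\max\big(y_n(t),y_{2n}(t)\big)\ge n^{\gamma-2+\delta_0}.\tag{10}$$

*Proof.* We may assume $\delta<1-\gamma$. Put $q=\lceil n^{\delta/2}\rceil$ and $r=\lceil\ln^2n\rceil$. Let $k_1,\dots,k_r$ be distinct and congruent modulo $q$. The sets $\{s:|ns-k_i|<q/2\}$ are disjoint. Split each $f_{k_i,n}$ into its restriction to the corresponding set and a remainder. The inequality $|\sum_{i\le j}u_i|^\alpha\le j\sum_{i\le j}|u_i|^\alpha$, Lemma 3.1(c) and (8) give
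$$\Big\|\sum_ix_if_{k_i,n}\Big\|_\alpha^\alpha\ge\Big(c-Cr\big(q^{-\alpha}+n^{\alpha(\bar H-1)}\big)\Big)\sum_i|x_i|^\alpha\ge\frac c2\sum_i|x_i|^\alpha .$$
By Fourier inversion, $(Y_{k_1,n},\dots,Y_{k_r,n})$ has a density bounded by $C^r$.

Let $Z$ count the indices of $\nu_n(t)$ in one residue class with $|Y_{k,n}|\le x$. Then $\mathbb E[Z(Z-1)\cdots(Z-r+1)]\le(C\upsilon x/q)^r$, so
$$\mathbb P(Z\ge r+eC\upsilon x/q)\le e^{-r}.$$
Summing over the classes, w.o.p. the count in (9) is at most $C\upsilon x+qr$. We apply this to the dyadic values $x\in[1/n,1]$. Monotonicity gives (9) for $x\le1$, and (9) is trivial for $x>1$.

Now let $k\in\nu_n(t)$ and $k'\in\nu_{2n}(t)$. Lemma 3.2, applied in both orders with $P=0$, gives
$$\|x_1f_{k,n}+x_2f_{k',2n}\|_\alpha\ge c\max(|x_1|,|x_2|).$$
So $(Y_{k,n},Y_{k',2n})$ has a uniformly bounded density. As $t$ varies, there are $O(n^{2-\gamma})$ such couples $(k,k')$. The probability that (10) fails for some $t$ is therefore $O(n^{\gamma-2+2\delta_0})=O(n^{-1-\delta_0})$, which is summable. ∎

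The times affected by large jumps are contained in the set
$$\mathcal J=\{t\in T:\kappa(t)\le D_2(t)\},\qquad \kappa(t)=\frac\alpha2\liminf_{r\to0}\frac{\ln A(B(t,r))}{\ln r}\ge0 .$$
This set is empty if $D_2<0$. It is also empty if $\alpha=2$, since then $\kappa\equiv1$. We refer to these two situations as the *uniform case*.

**Lemma 3.4.** *Outside the uniform case, $\dim\mathcal J\le D_2$ almost surely, and $\mathbb P(t\in\mathcal J)=0$ for each $t$.*

*Proof.* Let $D_2<\theta<1$. Each $t\in\mathcal J$ lies in infinitely many dyadic intervals $Q$ with $|Q|\le1$ and $A(3Q)\ge|Q|^{2\theta/\alpha}$, where $3Q$ is the concentric interval of triple length. By (6), a given $Q$ has this property with probability at most $C|Q|^{1-\theta}$. The Borel–Cantelli lemma gives the second assertion. For $\theta'>\theta$, the sum of $|Q|^{\theta'}$ over all such intervals meeting $T$ has finite expectation. This gives the first. ∎

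**Lemma 3.5.** *Let $F$ be bounded and Lipschitz. Almost surely, for every $t\in T\setminus\mathcal J$,*
$$\frac1\upsilon\sum_{k\in\nu_n(t)}F(Y_{k,n})\longrightarrow\mathbb EF(M_tS).$$
*In the uniform case, the convergence is uniform on $T$.*

*Proof.* As in [2], we separate a local part from a remainder. Fix a rational $0<\delta<(1-\gamma)/2$. The almost sure statements below hold for all such $\delta$ simultaneously. Put
$$Y'_{k,n}=\int_{|ns-k|\le n^\delta}f_{k,n}\,dM_\alpha.$$
By Lemma 3.1(c) and (8), its scale parameter tends to $M_t$, uniformly in $t$ and $k\in\nu_n(t)$. Apply (7) with $q=\lceil2n^\delta\rceil+1$ and $x=1/\ln n$. This proves the assertion for $Y'$, uniformly on $T$.

Given $A$, the remainder $Y_{k,n}-Y'_{k,n}$ is a centred Gaussian variable. Let $v_{k,n}$ be its variance. Then w.o.p. $|Y_{k,n}-Y'_{k,n}|\le\sqrt{v_{k,n}}\,\ln n$. For $k\in\nu_n(t)$, Lemma 3.1(a) gives
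$$v_{k,n}\le Cn^{2(\bar H-1)}\int g^2dA+C\sum_\ell(n\ell)^{2(H(t)-m)}\ell^{-2/\alpha}A\big(I\cap B(k/n,\ell)\big),\tag{11}$$
where $\ell$ runs over the numbers $2^in^{\delta-1}\le2|I|$ with $i\ge1$. The integral $\int g^2dA$ is almost surely finite.

Call $k$ *bad* if $A(B(k/n,\ell))>n^\delta\ell^{2/\alpha}$ for one of these $\ell$ with $\ell\le n^{-\gamma-\delta}$. For each such $\ell$, this event has probability $O(n^{-\alpha\delta/2})$. Apply (7) with $q=\lceil2n\ell\rceil+1$ and $x=1/\ln^2n$, and sum over the $O(\ln n)$ values of $\ell$. Almost surely, the proportion of bad indices in $\nu_n(t)$ tends to zero uniformly in $t$. If $k$ is not bad, the terms of (11) with $\ell\le n^{-\gamma-\delta}$ add up to $O(n^{-\delta})$, because $m-H(t)>1$.

Let $t\notin\mathcal J$. There is $\theta\in[0,1]$ with $\theta>D_2(t)$ such that
$$A(I\cap B(t,r))\le C(\omega,t)\,r^{2\theta/\alpha}\quad\text{for all }r>0.$$
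Indeed, take $\theta=1$ if $\alpha=2$. If $\alpha<2$, take $\theta=0$ when $D_2(t)<0$, and $D_2(t)<\theta<\min(1,\kappa(t))$ otherwise.

For $\ell>n^{-\gamma-\delta}$ we have $B(k/n,\ell)\subset B(t,2n^\delta\ell)$. The corresponding terms of (11) are thus bounded by a geometric series whose sum is at most
$$C(\omega,t)\,n^{\frac{2\gamma}\alpha(D_2(t)-\theta)+(2m+4/\alpha)\delta}.$$
Choose $\delta$ so small that this exponent is negative. Then $Y_{k,n}-Y'_{k,n}\to0$ uniformly over the indices of $\nu_n(t)$ which are not bad, and the convergence follows. In the uniform case, $\theta$, $\delta$ and $C(\omega,t)$ can be chosen independently of $t$. ∎

**Lemma 3.6.** *Almost surely, the following holds for every $\delta>0$. For all large $n$ and all $t\in T$,*
$$\zeta_n(t)\le W_{t,n}\le C+n^\delta\zeta_n(t).\tag{12}$$
*For every $t\in T\setminus\mathcal J$,*
$$M_{t,\beta}+\zeta_n(t)-o(1)\le W_{t,n}\le M_{t,\beta}+n^\delta\zeta_n(t)+o(1).\tag{13}$$
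*In the uniform case, the terms $o(1)$ are uniform on $T$.*

*Proof.* For an integer $u\ge1$, the function $F_u(y)=\min(|y|^\beta,u)$ is bounded and Lipschitz. We have
$$W_{t,n}-\frac1\upsilon\sum_{k\in\nu_n(t)}F_u(Y_{k,n})=\frac1\upsilon\int_u^\infty\#\{k\in\nu_n(t):|Y_{k,n}|^\beta>x\}\,dx .$$
The right side is at least $\zeta_n(t)-u/\upsilon$. The integrand vanishes for $x\ge y_n(t)^{-b}$, so by (9) the right side is at most $Cu^{1-1/b}+n^\delta\zeta_n(t)$. Taking $u=1$ gives the upper bound in (12), and the lower bound is trivial. For (13), apply Lemma 3.5 to $F_u$ and let $u\to\infty$. ∎

### 3.2 Proof of Theorem 2.1

The following covering lemma is the main step.

**Lemma 3.7.** *Let $n$ run over the even integers.*

*(a) For each $t_0\in T$, almost surely $\liminf_nn^{2-\gamma}y_n(t_0)=0$.*

*(b) There is a constant $\lambda_0$ such that, almost surely, $\liminf_nn^{2-\gamma}y_n(t)<\lambda_0$ for every $t\in T\setminus\mathcal J$.*

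*Proof.* Let $N$ be a large integer and $z\in T$. In this proof, a probability is *negligible* if it is $O(2^{-rN})$ for every $r$, uniformly in $z$.

*Step 1: blocks.* Put $\Lambda=2^{\lfloor(1-\gamma)N/3\rfloor}$. Assume $z\ge0$; for $z<0$, place the intervals below symmetrically on the left of $z$. For $N\le j<2N$, consider the disjoint intervals
$$S_j=\big(z+\tfrac142^{-\gamma(j+1)},\ z+\tfrac142^{-\gamma j}\big).$$
A *block* of level $j$ is a dyadic interval $Q\subset S_j$ of length $\Lambda2^{-j}$. Its *cells* are its dyadic subintervals of length $2^{-j}$.

Let $\mathcal P(Q)$ be the set of pairs $(k,n)$ such that $n$ is even, $2^j\le n<2^{j+1}$, and $k/n$ lies in the middle third of $Q$. Let $\mathcal P_j$ be the union of these sets over the blocks of level $j$. The number of such blocks is of order $2^{j(1-\gamma)}/\Lambda$, and
$$\#\mathcal P(Q)\asymp\Lambda2^j,\qquad\#\mathcal P_j\asymp2^{j(2-\gamma)}.$$

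If $|t-z|\le2^{-2N}$, then $k\in\nu_n(t)$ for all $(k,n)\in\mathcal P_j$. These pairs form at least a fixed proportion of all the pairs with $2^j\le n<2^{j+1}$ and $k\in\nu_n(t)$.

Let $\mathcal B_N(z)$ be the event that $A(U)\le2^N$ and that, for each $j$, at most one tenth of the pairs of $\mathcal P_j$ satisfy $|Y_{k,n}|>C_1$. Since $M_t$ is bounded, Lemma 3.5 applied to a Lipschitz cutoff gives a deterministic $C_1$ with the following property. Almost surely, for every $t\in T\setminus\mathcal J$,
$$\mathcal B_N(z)\text{ holds for all large }N\text{ and all }z\in T\text{ with }|z-t|\le2^{-2N}.\tag{14}$$

*Step 2: independent components.* Fix an integer $R$, to be chosen. Let $\Pi_Q$ be the orthogonal projection in $L^2(A)$ onto the functions which vanish outside $Q$ and are orthogonal, on each cell of $Q$, to the polynomials of degree less than $R$. Thus
$$\|\Pi_Qf\|_{L^2(A)}^2=\sum_{\text{cells }\mathfrak c\subset Q}\ \inf_{\deg P<R}\int_{\mathfrak c}|f-P|^2dA.\tag{15}$$
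Write
$$Y_{k,n}=Y^0_{k,n}+\sum_Q\xi^Q_{k,n},\qquad \xi_{k,n}^Q=\int\Pi_Qf_{k,n}\,dM_\alpha,$$
where the sum is over the blocks of all levels. Let $\mathcal G$ be generated by $A$ and the $Y^0_{k,n}$. The projections are mutually orthogonal. Hence, given $\mathcal G$, the vectors $\xi^Q$ are independent and centred Gaussian.

For $(k,n)\in\mathcal P(Q)$, put $\widetilde Y_{k,n}=Y_{k,n}^0+\xi_{k,n}^Q$. Given $\mathcal G$, these families are independent for different blocks.

We show that $\widetilde Y$ is very close to $Y$. Let $Q$ have level $j$, let $(k,n)\in\mathcal P(Q)$, and let $Q'\ne Q$ have level $j'$. The block $Q'$ is at distance at least $\Lambda2^{-j'}/8$ from every point $(k+p)/n$. If $j'\ge j-1$, this holds because these points are at distance at least $|Q|/4$ from the complement of $Q$. If $j'\le j-2$, it holds because $S_{j'+1}$ separates the two blocks. The same bound holds for the distance from $Q'$ to $0$, by the choice of the side of $z$.

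By Taylor's formula, on each cell of $Q'$ the function $f_{k,n}$ is within $C_R2^{2N(1+1/\alpha)}\Lambda^{-R}$ of a polynomial of degree less than $R$. We fix $R$ so that this is at most $2^{-6N}$ for large $N$. By (15), the variance of $Y_{k,n}-\widetilde Y_{k,n}$ given $A$ is at most $A(U)2^{-12N}$. Therefore, on $\mathcal B_N(z)$ and outside an event of negligible probability,
$$|Y_{k,n}-\widetilde Y_{k,n}|\le2^{-5N}\quad\text{for all }(k,n)\in\textstyle\bigcup_j\mathcal P_j.\tag{16}$$

*Step 3: conditional densities.* Let $\sigma_{k,n}^2=\operatorname{Var}(\widetilde Y_{k,n}\mid\mathcal G)$. By (15) and Lemma 3.2 for $f_{k,n}$ alone,
$$\sigma_{k,n}^2\ge cn^{2/\alpha}\min_iA(I_i),\qquad |I_i|\ge c/n.$$
By (6), there is $c_0>0$ with $\mathbb P(\sigma_{k,n}<c_0)\le1/20$. The variances attached to $Q$ depend only on the restriction of $A$ to $Q$. Apply Hoeffding's inequality over the blocks. Outside an event of negligible probability, at most one tenth of the pairs of each $\mathcal P_j$ have $\sigma_{k,n}<c_0$.

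Call a pair *good* if $\sigma_{k,n}\ge c_0$ and $\mathbb P(|\widetilde Y_{k,n}|\le C_1+1\mid\mathcal G)\ge1/2$. For a good pair, the conditional mean lies in $[-C_1-1,C_1+1]$ and $c_0\le\sigma_{k,n}\le C$. Hence
$$\mathbb P(|\widetilde Y_{k,n}|\le\varepsilon\mid\mathcal G)\ge c_1\varepsilon\qquad(0<\varepsilon\le1).\tag{17}$$

Next apply Lemma 3.2, in both orders, to any two distinct pairs in the same $\mathcal P(Q)$. By (6), outside an event of negligible probability, all the resulting intervals satisfy $A(I_i)\ge|I_i|^{2/\alpha}\Lambda^{-2}$. By (15), the smallest eigenvalue of the conditional covariance matrix of $(\widetilde Y_{k,n},\widetilde Y_{k',n'})$ is then at least
$$c\rho^{2\bar H}\Lambda^{-2},\qquad \rho=2^{-j}\max(1,|n-n'|).\tag{18}$$

Let $\mathcal A\in\mathcal G$ be the event that all the bounds (18) hold and that at least half of the pairs of each $\mathcal P_j$ are good. We claim that $\mathbb P(\mathcal B_N(z)\setminus\mathcal A)$ is negligible.

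On $\mathcal B_N(z)$, (16) implies that at most one tenth of the pairs of $\mathcal P_j$ have $|\widetilde Y_{k,n}|>C_1+1$. Apply Hoeffding's inequality over the blocks, conditionally on $\mathcal G$. Outside an event of negligible probability, the average over $\mathcal P_j$ of $\mathbb P(|\widetilde Y_{k,n}|>C_1+1\mid\mathcal G)$ is then at most $1/5$. So the second condition for being good fails for at most two fifths of the pairs. The first fails for at most one tenth. This proves the claim.

*Step 4: finding a small variation.* Fix $\lambda>0$ and put $\varepsilon_j=\lambda2^{-j(2-\gamma)}$. Call $(k,n)\in\mathcal P_j$ a *hit* if $|\widetilde Y_{k,n}|\le\varepsilon_j$. We work on $\mathcal A$, conditionally on $\mathcal G$.

Let $(k,n)\in\mathcal P(Q)$ be good, and let $(k',n')$ be another pair of $\mathcal P(Q)$. The largest eigenvalue of their covariance matrix is at least $c_0^2$. By (18), both are hits with probability at most $C\varepsilon_j^2\Lambda\rho^{-\bar H}$. For each $n'$ there are at most $\Lambda$ values of $k'$. Since $\bar H<1$, the sum of these probabilities over $(k',n')$ is at most
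$$C\varepsilon_j^2\Lambda^22^j\le C\lambda2^{-(1-\gamma)N/3}\varepsilon_j\le\tfrac12c_1\varepsilon_j$$
for large $N$.

By (17) and Bonferroni's inequality, $\mathcal P(Q)$ contains a hit with probability at least $c_1\varepsilon_j/2$ times its number of good pairs. The blocks are conditionally independent, so on $\mathcal A$
$$\mathbb P(\text{no hit}\mid\mathcal G)\le\exp\Big(-\frac{c_1}4\sum_{j=N}^{2N-1}\varepsilon_j\,\#\mathcal P_j\Big)\le e^{-c_2\lambda N},$$
where $c_2>0$ does not depend on $\lambda$.

When (16) holds, a hit satisfies $|Y_{k,n}|\le5\lambda n^{\gamma-2}$. Thus, for $N\ge N_0(\lambda)$ and uniformly in $z$,
$$\mathbb P\Big(\mathcal B_N(z),\ |Y_{k,n}|>5\lambda n^{\gamma-2}\text{ for all }(k,n)\in\textstyle\bigcup_j\mathcal P_j\Big)\le e^{-c_2\lambda N}+2^{-3N}.\tag{19}$$

For (a), take $z=t_0$. The bound (19) is summable in $N$ for every $\lambda>0$. We conclude by Lemma 3.4, (14) and the Borel–Cantelli lemma.

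For (b), choose $\lambda$ with $c_2\lambda\ge3\ln2$, and let $z$ run over a $2^{-2N}$-net of $T$ with $O(2^{2N})$ points. The sum of (19) over the net is summable in $N$. Together with (14), this proves (b) with $\lambda_0=6\lambda$. ∎

**Proof of Theorem 2.1.** Put $\tau=(2-\gamma)b-(1-\gamma)$, so that $\tau<0$ if and only if $b<b_c$. Almost surely $t_0\notin\mathcal J$.

1. By (8), $\mathbb P(y_n(t_0)\le n^{\gamma-2-\delta})\le Cn^{-1-\delta}$. Hence almost surely $\zeta_n(t_0)=O(n^{\tau+b\delta})$ for every $\delta>0$. If $\tau<0$, then (13) gives $W_{t_0,n}\to M_{t_0,\beta}$, and (4) gives the result.

2. Let $\tau\ge0$. Suppose that $t\notin\mathcal J$ and that $y_n(t)\le\lambda n^{\gamma-2}$ along a sequence of even integers. By (10), applied to $n/2$ and to $n$, both $\zeta_{n/2}(t)$ and $\zeta_{2n}(t)$ are $O(n^{\tau-b\delta_0})$. Along this sequence, (13) gives
$$W_{t,n}\ge M_{t,\beta}+c\lambda^{-b}n^\tau-o(1),\qquad\max(W_{t,n/2},W_{t,2n})\le M_{t,\beta}+o(n^\tau).$$
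Using (4) at $n$ and at $2n$, we obtain
$$\limsup_n\big(\widehat H_n(t)-H(t)\big)\ge\frac1b\log_2(1+c\lambda^{-b}),\qquad\liminf_n\big(\widehat H_n(t)-H(t)\big)\le-\frac1b\log_2(1+c\lambda^{-b}).\tag{20}$$
For $t=t_0$, Lemma 3.7(a) allows us to let $\lambda\to0$. ∎

### 3.3 Proof of Theorems 2.2 and 2.3

We use the mass transference principle of V. Beresnevich and S. Velani [8] in the following form.

> Let $0<\theta<1$, $x_i\in\mathbb R$ and $r_i\to0$. Suppose that almost every point of an interval $T'$ of positive length lies in infinitely many balls $B(x_i,r_i^\theta)$. Then the points of $T'$ lying in infinitely many balls $B(x_i,r_i)$ form a set of dimension at least $\theta$.

We first treat the jumps.

**Lemma 3.8.** *Let $\alpha<2$ and $D_2>0$. Almost surely,*
$$\dim\big\{t\in T:\ \liminf_jj^{-1}\log_2W_{t,2^j}<0\big\}\ge D_2 .$$

*Proof.* Let $0<\theta<D_2$. Choose a compact interval $T'\subset T\setminus\{0\}$ of positive length with $\min_{T'}D_2(\cdot)>\theta$. Put $n=2^j$ and $r=n^{-\gamma}$. Cut $T'$ into intervals with lengths between $r^\theta/2$ and $r^\theta$. Let $z$ be the location of the largest atom of $A$ in one of them, and put $s_{k,n}^2=\int f_{k,n}^2\,dA$.

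By scaling and (6), with probability tending to $1$ we have
$$A(\{z\})\ge r^{2\theta/\alpha}/j\qquad\text{and}\qquad s_{k,n}\ge n^{-(1-\gamma)/2}\ \text{ for all }k.$$
This event depends only on $A$. On it, Lemma 3.1(b) gives, for $K_1/n\le|k/n-z|\le2r$,
$$s_{k,n}^2\ge f_{k,n}(z)^2A(\{z\})\ge\frac cj\,n^{2/\alpha}(nr)^{2(d(z)-m)}r^{2\theta/\alpha}=\frac cj\,n^{\frac{2\gamma}\alpha(D_2(z)-\theta)} .$$
Only $O(1)$ indices satisfy $|k/n-z|<K_1/n$. Moreover $\mathbb E(|Y_{k,n}|^\beta\mid A)=Cs_{k,n}^{-b}$, since $b<1$. So there is $\delta>0$ such that, on the same event,
$$Z:=n^{\gamma-1}\sum_{|k/n-z|\le2r}|Y_{k,n}|^\beta\qquad\text{satisfies}\qquad\mathbb E(Z\mid A)\le n^{-2\delta}.$$

Retain the ball $B(z,r)$ if $Z\le n^{-\delta}$. By Markov's inequality, each ball is retained with probability tending to $1$, uniformly over the intervals. Hence each fixed $t\in T'$ almost surely lies in $B(z,r^\theta)$ for infinitely many retained balls. By Fubini's theorem, almost surely this holds for almost every $t\in T'$.

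By mass transference, the points of $T'$ lying in infinitely many retained balls form a set of dimension at least $\theta$. At each of them, $W_{t,2^j}\le C2^{-\delta j}$ infinitely often. Let $\theta\uparrow D_2$. ∎

**Proof of Theorems 2.2 and 2.3.**

*Uniform convergence and upper bounds.* Fix $\delta>0$, and call $(k,n)$ *small* if $|Y_{k,n}|\le n^{-(1-\gamma)/b+\delta}$. By (8), the expected number of small pairs with a given $n$ is $O(n^{\gamma D_1-1+\delta})$. If no $k\in\nu_n(t)$ gives a small pair, then $\zeta_n(t)\le Cn^{-b\delta}$.

If $D_1<0$ and $\delta$ is small enough, there are almost surely finitely many small pairs. By (13) and (4), $E\subset\mathcal J$, and the convergence is uniform in the uniform case. This proves part 1 of both theorems.

If $D_1\ge0$, each point of $E\setminus\mathcal J$ lies in $B(k/n,n^{-\gamma})$ for infinitely many small pairs. For $\theta>D_1+\delta/\gamma$, the sum of $n^{-\gamma\theta}$ over the small pairs has finite expectation. Letting $\delta\to0$ gives $\dim(E\setminus\mathcal J)\le D_1$. With Lemma 3.4, this proves the upper bounds in part 2.

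*The lower bound $D_1$.* Suppose $0<D_1<1$, so that $\tau<0$. Take $0<\theta<\theta'<D_1$ and put $\gamma'=\gamma\theta'$. The variables $Y_{k,n}$ do not depend on $\gamma$, so we may apply Lemmas 3.4 and 3.7(b) with $\gamma'$ in place of $\gamma$. Almost surely, almost every $t\in T$ lies in infinitely many balls $B(k/n,n^{-\gamma'})$ with $|Y_{k,n}|\le Cn^{\gamma'-2}$.

For large $n$ we have $n^{-\gamma'}\le(n^{-\gamma}/2)^\theta$. Apply mass transference to the balls $B(k/n,n^{-\gamma}/2)$. It gives a set of dimension at least $\theta$ on which $y_n(t)\le Cn^{\gamma'-2}$ infinitely often, for the original windows. For such $t$ and $n$,
$$W_{t,n}\ge\zeta_n(t)\ge cn^{b\gamma(D_1-\theta')}\to\infty .$$
Since $\gamma'<\gamma$, (10) gives $y_{2n}(t)\ge n^{\gamma-2}$. By (12), $W_{t,2n}\le C+Cn^{\delta+\tau}$, which is bounded for small $\delta$. By (4), $\widehat H_{2n}(t)\to-\infty$ along this sequence. Thus $t\in E$, and letting $\theta\uparrow D_1$ gives $\dim E\ge D_1$.

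*The lower bound $D_2$.* If $t\notin E$, then (4) gives $\log_2W_{t,2^j}-\log_2W_{t,2^{j-1}}\to0$. Hence $j^{-1}\log_2W_{t,2^j}\to0$. The set in Lemma 3.8 is therefore contained in $E$. This completes part 2.

*Part 3.* If $b\ge b_c$, then Lemma 3.7(b) and (20) give $T\setminus\mathcal J\subset E$. The set $\mathcal J$ is empty in the uniform case, and has dimension at most $D_2$ otherwise. ∎

### 3.4 Proof of Theorem 2.4

For $u>0$ we have $\psi(u^{\beta_1}x,u^{\beta_2}y)=\psi(x,y)$. By (4) and (5), uniformly in $t$,
$$\psi\big(V_{t,n}(\beta_1),V_{t,n}(\beta_2)\big)=\psi\big(W_{t,n}(\beta_1),W_{t,n}(\beta_2)\big)+o(1),\qquad\psi(M_{t,\beta_1},M_{t,\beta_2})=h(\alpha).\tag{21}$$

If $b_1<b_c$, the proof of Theorem 2.1(1) gives $W_{t_0,n}(\beta_i)\to M_{t_0,\beta_i}$ almost surely for $i=1,2$. Hence $\widehat\alpha_n(t_0)\to\alpha$.

If $b_1\ge b_c$, Lemma 3.7(a) provides a sequence along which $\zeta:=y_n(t_0)^{-b_1}/\upsilon\to\infty$. By (12) with $\delta$ small enough,
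$$W_{t_0,n}(\beta_1)\ge\zeta,\qquad W_{t_0,n}(\beta_2)\le C+n^\delta\upsilon^{b_2/b_1-1}\zeta^{b_2/b_1}=o(\zeta^{b_2/b_1}).$$
So the first expression in (21) tends to $-\infty$ along this sequence, and $\widehat\alpha_n(t_0)$ tends to $0$. Since $\widehat\alpha_n\ge0$, the result follows. ∎

### 3.5 Proof of Theorem 2.5

Let $W^*_{t,n}$ be obtained from $W_{t,n}$ by deleting its $r_n=\lceil n^{(1-\gamma)/2}\rceil$ largest terms. The ordered values of $|Y_{k,n}|$ and of $n^{H(t)}|\triangle_{k,n}X|$ agree up to a uniform factor $1+o(1)$. Hence (4) and (21) hold for the trimmed quantities.

Apply (9) with $\delta=(1-\gamma)/2$. For every $x>0$, at most $C\upsilon x$ of the remaining indices satisfy $|Y_{k,n}|\le x$. The computation in Lemma 3.6 gives
$$-\frac{ur_n}\upsilon\le W_{t,n}^*-\frac1\upsilon\sum_{k\in\nu_n(t)}F_u(Y_{k,n})\le Cu^{1-1/b}.$$
By Lemma 3.5, almost surely $W_{t,n}^*\to M_{t,\beta}$ for every $t\notin\mathcal J$, and the convergence is uniform in the uniform case. With Lemma 3.4, this proves parts 1 and 2 and the upper bound in part 3.

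Finally, if $H_n^*(t)\to H(t)$, then $j^{-1}\log_2W_{t,2^j}^*\to0$. Since $W^*_{t,n}\le W_{t,n}$, this is impossible on the set of Lemma 3.8. This gives the lower bound in part 3. ∎
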